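# Link Identification in Networks of Identical Systems with Hidden Nodes via the Nyquist Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable, weighted, directed network of identical, known, stable SISO systems, driven by uncorrelated noises with a common unknown power spectral density. Only a few nodes are measured. We ask which nodal dynamics allow the links among them to be recovered from exact spectra on a frequency interval, whatever the number and wiring of the hidden nodes. This is possible if and only if the Nyquist curve of one node, viewed as an algebraic curve, is singular at the origin. Every node of relative degree at least two qualifies, and each link is then determined by the spectra of its two endpoints. If the origin is a smooth point, one spectrum can be consistent with every undirected graph on the measured nodes. The degree $d$ of the curve in each variable governs the rest of the network. With $p\ge3$ sensors, almost every network of $N$ nodes is determined among networks of at most $N$ nodes, up to an orthogonal transformation of the hidden nodes, if and only if $N\le pd$.

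## I. Introduction

Recovering the links of a network from its response to ambient noise is a recurring problem in control, physics and statistics. Shahrampour and Preciado [1] solved it for directed networks of identical linear systems driven by noises of unknown spectrum. Following the knockout procedure of [2], they ground each node in turn and invert the matrix of cross-power spectral densities (CPSD's) of all the outputs. Like the Wiener filtering method of [3], this requires a sensor at every node. In the control literature, Hayden, Yuan and Gonçalves [4] proved identifiability of minimum-phase networks whose noises act only on measured states, and showed that it fails in general when hidden states are noisy too. Positive results with noisy hidden nodes rely, for example, on sparse plus low-rank structure [5], or on generic parameters together with restrictions on the hidden part or the graph [6], [7]. For networks of identical nodes, a few sensors reveal eigenvalues of the connectivity matrix [8], and identifiability from known inputs is characterized in [9]. Networks that produce the same measured trajectories are described in [10]. In the physics literature, the errors caused by hidden nodes are analyzed in [11]. Closest to our work, Tyloo, Delabays and Jacquod [12] recover a link from the velocity correlation of its two endpoints, by an expansion in powers of the coupling matrix. They assume symmetric couplings, first-order nodes and noise with a short correlation time, and leave nodes with internal dynamics to future work.

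In this paper, we ask *which nodal dynamics make a directed network immune to hidden nodes*. The nodal transfer function $h$ cancels out of the grounding formula of [1], but it becomes decisive once some nodes are hidden. The answer depends on two integers attached to the Nyquist curve of $h$: its multiplicity $\mu$ at the origin and its degree $d$. For the model of [1] with stable nodes and exact spectra, we prove the following.

1. If $\mu\ge2$, the spectra of two nodes determine both links between them. This needs no grounding, symmetry, sparsity, genericity or bound on the network size. If $\mu=1$, the antisymmetric part of the links is determined, but in general their symmetric part is not (Theorem 8).
2. For relative degree at least two, there is an explicit formula. Under a small-gain condition it is Hölder stable, uniformly in the network size (Theorem 9).
3. If $\mu=1$ and the noise spectrum is known, exactly $d-1$ hidden nodes can be tolerated in the worst case over real weights (Theorem 12).
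4. For a known noise spectrum, an observable network is determined among networks of no larger size, up to an orthogonal transformation of its hidden nodes, exactly when its observability index is at most $d$ (Theorem 13). For generic networks with $p\ge3$ sensors, the noise spectrum need not be known and the condition becomes $N\le pd$ (Theorem 14).

To our knowledge, neither the classification by $\mu$ nor the thresholds in $d$ have appeared before.

Section II states the problem and defines $\mu$ and $d$. Section III describes when two networks have the same spectra. Section IV contains the reconstruction results, and Section V concludes.

### Nomenclature

- $N$, $p$: number of nodes and of measured nodes.
- $n$, $r$: order and relative degree of one node.
- $C$: the matrix $[I_p\ \ 0]$, which selects the measured nodes.
- $\|\cdot\|$: spectral norm.
- $\oplus$: direct sum of matrices.
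- $[\tau^k]f$: coefficient of $\tau^k$ in the power series $f$.

## II. Preliminaries & Problem Description

### A. Dynamical Network Model & Problem Statement

We use the model of [1],

$$
\dot x_i=Ax_i+\mathbf b\Big(\sum_{j=1}^N g_{ij}y_j+w_i\Big),\qquad y_i=\mathbf c^Tx_i,\qquad i=1,\dots,N,
$$

where $g_{ij}$ is the weight with which node $j$ drives node $i$. Unless stated otherwise, $G=[g_{ij}]$ may have entries of either sign and self-loops. Only $y_1,\dots,y_p$ are measured, with $p\ge2$. The other nodes are *hidden*. We assume the following throughout.

**A1.** The triple $(A,\mathbf b,\mathbf c^T)$ is known and minimal, of order $n\ge1$, and $A$ is Hurwitz. We write $h(s)=\mathbf c^T(sI-A)^{-1}\mathbf b=\alpha(s)/\beta(s)$, with $\beta(s)=\det(sI-A)$, and $r=n-\deg\alpha$.

**A2.** The network is stable. Equivalently, for each eigenvalue $\lambda$ of $G$, the polynomial $q_\lambda=\beta-\lambda\alpha$ has all its roots in the open left half-plane.

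**A3.** The noises at all $N$ nodes are uncorrelated, zero-mean and wide-sense stationary. They share a power spectral density $S_w(\omega)$, which is positive on an open interval $J$.

A node that can be stabilized by a static gain, such as an integrator, is brought under A1 by moving that gain from the diagonal of $G$ into $A$. From now on, a *network* is a real matrix $G$ satisfying A2. The networks of a given size form an open set that contains every nilpotent matrix.

Define the $p\times p$ matrices

$$
K(u,v)=C(I-uG)^{-1}(I-vG^T)^{-1}C^T=\sum_{k,l\ge0}CG^k(G^T)^lC^Tu^kv^l \tag{1}
$$

and $\Phi(s)=K(h(s),h(-s))$. The transfer matrix from noises to outputs is $h(I-hG)^{-1}$. Hence, as in [1, Lemma 4], the CPSD matrix of the measured outputs is

$$
\mathbf S(\omega)=S_w(\omega)\,|h(\mathbf j\omega)|^2\,\Phi(\mathbf j\omega). \tag{2}
$$

**Problem 1.** Given $\mathbf S(\omega)$ on $J$, with $N$ and $S_w$ unknown, find the weights $g_{ij}$ between distinct measured nodes. Determine the nodal dynamics for which this is always possible.

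**Definition 2.** Two networks $G$ and $G'$, possibly of different sizes, are *indistinguishable* if they produce the same $\mathbf S(\omega)$ on $J$ for some noise densities $S_w$ and $S_w'$. They are *indistinguishable under the same noise* if one can take $S_w=S_w'$.

Primes will always mark the objects associated with $G'$. The matrix $\Phi$ is rational and $\Phi(\infty)=I$. Therefore, indistinguishability implies

$$
\Phi'(s)=\rho(s)\Phi(s),\qquad \rho=\Phi'_{11}/\Phi_{11},\qquad \rho(\infty)=1, \tag{3}
$$

and indistinguishability under the same noise is equivalent to $\Phi'=\Phi$.

If $T=I_p\oplus U$ with $U$ orthogonal, we call $TGT^T$ a *hidden rotation* of $G$. It has the same $K$ as $G$, so no choice of $h$ can tell the two apart.

Let $\mathcal O_k$ be the matrix with block rows $C,CG,\dots,CG^{k-1}$, where $k=\infty$ is allowed. The *observability index* of $G$ is the least $k$ with $\operatorname{rank}\mathcal O_k=\operatorname{rank}\mathcal O_\infty$. The network is *observable* if this rank is $N$. The nilpotent network $G_\star$, with $g_{i,i+p}=1$ and all other entries zero, satisfies

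$$
\operatorname{rank}\mathcal O_k=\min(N,pk)\quad\text{for all }k. \tag{4}
$$

Since minors are polynomials in $G$, (4) holds for almost every network of size $N$.

### B. The Nyquist Curve

The polynomials $F(u,v)$ with $F(h(s),h(-s))\equiv0$ are the multiples of one irreducible polynomial. It is unique up to a constant and can be chosen real.

**Definition 3.** This polynomial, $R(u,v)=\sum R_{ab}u^av^b$, is the *Nyquist polynomial* of $h$. We denote by $d$ its degree in $u$, and by $\mu$ the lowest total degree of its terms.

The Nyquist plot of $h$ lies on the curve $R(u,\bar u)=0$. Since $h(\infty)=0$, we have $R(0,0)=0$. The origin is a *smooth* point of the curve if $\mu=1$ and a *singular* point if $\mu\ge2$. For example:

| $h(s)$ | $R(u,v)$ | $d$ | $\mu$ |
|---|---|---|---|
| $1/(s+1)$ | $u+v-2uv$ | 1 | 1 |
| $1/(s^2+s+1)$ | $(u-v)^2-2uv(u+v)+4u^2v^2$ | 2 | 2 |
| $s/(s^2+s+1)$ | $u+v-2uv$ | 1 | 1 |

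The last two rows describe the same oscillator, with its position and its velocity as output, respectively.

## III. Theoretical Results

We first collect the properties of $R$ that follow from the stability of the node.

**Lemma 4.**

(a) $R(u,v)=R(v,u)$. Hence the linear part of $R$ is $\kappa(u+v)$, and $\kappa\ne0$ if and only if $\mu=1$.

(b) Let $\widetilde R(z,z')=\sum R_{ab}z^{d-a}z'^{\,d-b}$. If $\lambda$ and $\lambda'$ are eigenvalues of a network, then $\widetilde R(\lambda,\lambda')\ne0$.

(c) The integer $d$ divides $n$, and

$$
\mu=\frac dn\Big(r+\deg\gcd\big(\alpha(s),\alpha(-s)\big)\Big)\ \ge\ r .
$$

In particular, $d=n$ and $\mu=r$ whenever $\alpha(s)$ and $\alpha(-s)$ are coprime.

(d) Let $\tau$ be a local coordinate at $s=\infty$ in which $h(s)=\tau^r$, and write $h(-s)=\sum_{k\ge r}\eta_k\tau^k$. If $r\ge2$, then $\eta_m\neq0$ for some $m$ not divisible by $r$.

*Proof.* Let $\nu(s)=(h(s),h(-s))$, a map from $\mathbb P^1$ to $\mathbb P^1\times\mathbb P^1$. Its image is the closure of $\{R=0\}$, which is the zero set of the bihomogenization of $R$.

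(a) The image is invariant under exchange of the coordinates, so $R(v,u)=\pm R(u,v)$. With the minus sign, $u-v$ would divide $R$, and irreducibility would make $h$ even. This is impossible, because $h$ has poles and all of them lie in the open left half-plane.

(b) If $\widetilde R(\lambda,\lambda')=0$, then $(1/\lambda,1/\lambda')=\nu(s)$ for some $s$. This $s$ is finite because $\nu(\infty)=(0,0)$. Thus $q_\lambda(s)=q_{\lambda'}(-s)=0$, which contradicts A2.

(c) By Lüroth's theorem, the field $\mathbb R(h(s),h(-s))$ is generated by one real rational function $t(s)$. Hence $\nu=(h_1,h_2)\circ t$, where $(h_1,h_2)$ parametrizes the curve birationally. In particular, $\deg h_1=d$ and $n=d\deg t$.

The multiplicity of a point of a plane curve is the sum of the orders of the branches through it [13]. Thus $\mu$ is the sum of $\min(\operatorname{ord}h_1,\operatorname{ord}h_2)$ over the common zeros of $h_1$ and $h_2$. Composition with $t$ multiplies this sum by $\deg t$. For $h(s)$ and $h(-s)$, the point at infinity contributes $r$, and the finite points contribute the degree of the gcd. This proves the formula.

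To obtain $\mu\ge r$, it suffices to show that $t$ is a local coordinate at infinity, since the branch at $t(\infty)$ then has order $r$. The field is invariant under $s\mapsto-s$, so $t(-s)$ is obtained from $t(s)$ by a real Möbius involution. This involution is not the identity, because $h$ is not even. It fixes the real point $t(\infty)$, so its other fixed point is real too. Moving these points to $0$ and $\infty$, we may assume that $t$ is odd and $t(\infty)=0$. Then $t$ maps the extended imaginary axis into itself.

Suppose that $t$ vanishes at infinity to order at least two. The image under $t$ of the open right half-plane then meets both open half-planes. Its intersection with each of them is open. It is also relatively closed, because the boundary is mapped into the axis. Hence $t$ maps the extended closed right half-plane, which is compact, onto $\mathbb P^1$. But then $h=h_1\circ t$ has a pole there, contrary to A1.

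(d) Otherwise, $\nu$ would be invariant near infinity under $\tau\mapsto e^{2\pi\mathbf j/r}\tau$. This is impossible, because $t$ is injective near infinity and $(h_1,h_2)$ is injective outside a finite set. ∎

To compare networks, we use the operator

$$
\mathcal L_G(Z)=\sum_{a,b=0}^dR_{ab}\,G^{d-a}Z(G^T)^{d-b}.
$$

Operators of this form appear in the root-clustering theory of Gutman and Jury [14]. The eigenvalues of $\mathcal L_G$ are the numbers $\widetilde R(\lambda,\lambda')$, so it is invertible by Lemma 4(b). By Lemma 4(a), it commutes with transposition. For $h=1/(s+1)$ it is the Lyapunov operator of $G-I$. In that case, the next two lemmas are forms of the classical description of systems with equal output spectra [15], [16].

**Lemma 5.** Let $G$ be a network of size $N$, let $C$ be any real matrix with $N$ columns, and let $Z\in\mathbb R^{N\times N}$. Set

$$
K_Z(u,v)=C(I-uG)^{-1}\mathcal L_G(Z)(I-vG^T)^{-1}C^T,\qquad Z^{k,l}=CG^kZ(G^T)^lC^T .
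$$

Then $K_Z(h(s),h(-s))\equiv0$ if and only if $Z^{k,l}=0$ whenever $\min(k,l)<d$. In this case,

$$
K_Z(u,v)=R(u,v)\sum_{k,l\ge0}Z^{k+d,l+d}u^kv^l. \tag{5}
$$

*Proof.* For an array $W=(W^{k,l})_{k,l\ge0}$, define

$$
(\mathcal TW)^{k,l}=\sum_{a,b}R_{ab}W^{k+d-a,\,l+d-b}.
$$

The Taylor coefficients of $K_Z$ are obtained by applying $\mathcal T$ to the array $(Z^{k,l})$. Moreover, if $W$ vanishes for $\min(k,l)<d$, then $\mathcal TW$ is the coefficient array of $R(u,v)\sum W^{k+d,l+d}u^kv^l$. The stated condition therefore gives (5) near the origin. It follows that $K_Z(h(s),h(-s))$ vanishes near infinity, and hence identically.

Conversely, suppose that $K_Z$ vanishes on the curve, and let $\chi(u)=\det(I-uG)$. The polynomial matrix $\chi(u)\chi(v)K_Z$ has degree at most $N-1$ in each variable. It therefore equals $RE$, where $E$ is a polynomial matrix of degree at most $N-1-d$ in each variable, and $E=0$ if $N\le d$. Let $W$ be the coefficient array of

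$$
\frac{u^dv^dE(u,v)}{\chi(u)\chi(v)}.
$$

Then $W$ vanishes for $\min(k,l)<d$, and $\mathcal TW$ is the coefficient array of $K_Z$.

The numerator above has degree less than $N$ in each variable. Hence $W$ satisfies, in each index, the linear recurrence with characteristic polynomial $\det(zI-G)$. So does $(Z^{k,l})$, by the Cayley–Hamilton theorem. On the finite-dimensional space of such arrays, the two index shifts commute, and their eigenvalues are eigenvalues of $G$. The operator $\mathcal T$ is $\widetilde R$ evaluated at these shifts, so it is injective on this space by Lemma 4(b). Thus $Z^{k,l}=W^{k,l}$ for all $k,l$. ∎

One direction of Lemma 5 allows us to construct indistinguishable networks.

**Lemma 6.** Let $Z$ be symmetric, with $\mathcal O_dZ=0$ and $I+\mathcal L_G(Z)\succ0$. Let $I+\mathcal L_G(Z)=TT^T$ be the Cholesky factorization, with $T$ lower triangular. Then $G'=T^{-1}GT$ is indistinguishable from $G$ under the same noise, and

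$$
K'=K+K_Z,\qquad CG'C^T=CGC^T+\kappa\,CG^dZ(G^T)^dC^T. \tag{6}
$$

*Proof.* The matrix $G'$ is a network because it is similar to $G$. Identity (5) applies and gives $K_Z(0,0)=0$, that is, $CTT^TC^T=I_p$. The leading block of $T$ is therefore $I_p$, so $CT=C=CT^{-1}$. Substituting $G'$ into (1) yields $K'=K+K_Z$, and hence $\Phi'=\Phi$. Comparing the coefficients of $u$, with the help of (5), gives the second identity. ∎

The other direction gives uniqueness. Define the symmetric matrix $X=\mathcal L_G^{-1}(I)$ and the array $Y^{k,l}=CG^kX(G^T)^lC^T$.

**Lemma 7.** If $G$ and $G'$ are indistinguishable under the same noise, then

$$
Y^{k,l}=Y'^{\,k,l}\quad\text{whenever }\min(k,l)<d. \tag{7}
$$

If both observability indices are also at most $d$, then $K=K'$.

*Proof.* Apply Lemma 5 to the network $G\oplus G'$, the output matrix $[C\ \ C']$ and $Z=X\oplus(-X')$. Here $K_Z=K-K'$, so (7) follows.

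Under the index assumption, there are $p\times p$ matrices $\Lambda_{ka}$ and $\Lambda'_{lb}$ such that

$$
CG^k=\sum_{a<d}\Lambda_{ka}CG^a,\qquad C'G'^{\,l}=\sum_{b<d}\Lambda'_{lb}C'G'^{\,b}.
$$

Using (7) repeatedly, we obtain for all $k,l$

$$
Y^{k,l}=\sum_{a<d}\Lambda_{ka}Y'^{\,a,l}=\sum_{a,b<d}\Lambda_{ka}Y^{a,b}\Lambda'^{\,T}_{lb}=\sum_{b<d}Y'^{\,k,b}\Lambda'^{\,T}_{lb}=Y'^{\,k,l}.
$$

The coefficient arrays of $K$ and $K'$ are $\mathcal TY$ and $\mathcal TY'$, so $K=K'$. ∎

## IV. Reconstruction Methodologies

We begin with the answer to Problem 1. Subsection IV.A makes it constructive, Subsections IV.B and IV.C give remedies for the smooth case, and Subsection IV.D treats the hidden part of the network.

**Theorem 8.** Under A1–A3, the following dichotomy holds.

(a) If $\mu\ge2$, any two indistinguishable networks satisfy $g_{ij}=g'_{ij}$ for all measured $i\ne j$. The single ratio $\mathbf S_{ij}/\mathbf S_{ii}$ on $J$ determines both $g_{ij}$ and $g_{ji}$.

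(b) If $\mu=1$, this ratio determines $g_{ij}-g_{ji}$. However:

- (i) For almost every network $G$ of size $N\ge p(d+1)$, and every sufficiently small symmetric $\Delta\in\mathbb R^{p\times p}$, some network with measured block $CGC^T+\Delta$ is indistinguishable from $G$ under the same noise.
- (ii) There is a family of nonnegative networks without self-loops, of size $p(d+1)$ and mutually indistinguishable under the same noise, in which every undirected simple graph occurs as the Boolean structure on the measured nodes.

*Proof.* For $i\ne j$, (1) gives $K_{ii}(0,0)=1$ and

$$
K_{ij}(u,v)=g_{ij}u+g_{ji}v+(\text{terms of degree}\ge2). \tag{8}
$$

If two networks have the same ratio on $J$, then

$$
F=K_{ij}K'_{ii}-K'_{ij}K_{ii} \tag{9}
$$

vanishes on the curve. The denominators in $F$ equal $1$ at the origin. After clearing them, we obtain a polynomial multiple of $R$ whose linear part is $(g_{ij}-g'_{ij})u+(g_{ji}-g'_{ji})v$. This linear part must be a constant multiple of $\kappa(u+v)$. Part (a) and the first claim of (b) follow.

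(i) By (4), $\mathcal O_{d+1}$ has full row rank for almost every $G$. Choose $V\in\mathbb R^{N\times p}$ with $\mathcal O_dV=0$ and $CG^dV=I_p$. Then apply Lemma 6 with $Z=\kappa^{-1}V\Delta V^T$.

(ii) Take $G_\star$ of size $p(d+1)$, and add a small positive number to each off-diagonal entry outside the measured block. The result is a network $G$ with $\mathcal O_{d+1}$ invertible. Its diagonal and its measured block vanish, and its other entries are positive.

Let $\Delta$ be the adjacency matrix of an undirected simple graph on the measured nodes. The construction in (i) gives networks $G_\varepsilon$ with measured block $\varepsilon\Delta$. They depend smoothly on $\varepsilon$, and $G_0=G$. Since $G_\varepsilon$ is similar to $G$, its hidden block $H_\varepsilon$ has trace zero.

It remains to remove the hidden self-loops. Consider the map $\Theta\mapsto\operatorname{diag}(e^{-\Theta}H_\varepsilon e^{\Theta})$ from skew-symmetric matrices to vectors with zero sum. At $\varepsilon=0$ and $\Theta=0$ it vanishes, and its derivative in the direction $e_ke_l^T-e_le_k^T$ is

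$$
\big([H_0]_{kl}+[H_0]_{lk}\big)(e_l-e_k).
$$

The coefficients are positive, so the derivative is surjective. The implicit function theorem gives zeros $\Theta_\varepsilon\to0$ of the map. The corresponding hidden rotation of $G_\varepsilon$ has zero diagonal and measured block $\varepsilon\Delta$. For small $\varepsilon>0$, its other entries remain positive. ∎

By Lemma 4(c), case (a) contains all nodes with $r\ge2$. It also contains some nodes with $r=1$. For instance, $h=s^2/(s+1)^3$ has $d\ne1$, because $1/h(s)+1/h(-s)$ is not constant, and so $d=\mu=3$.

In case (b), a nonnegative network without reciprocal links is still recovered on the measured nodes, since then $g_{ij}=\max(g_{ij}-g_{ji},0)$. Thus the identifiability of nonreciprocal networks found in [1, Theorem 11] survives any number of hidden nodes.

As an example, let $p=2$ and

$$
G=\begin{bmatrix}0&0&1\\0&0&1\\0&0&0\end{bmatrix},\qquad
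G'=\frac13\begin{bmatrix}1&1&1\\1&1&1\\-2&-2&-2\end{bmatrix}.
$$

The measured nodes merely share a hidden parent in $G$, whereas they are linked in $G'$. Both matrices square to zero, and $K'-K=\frac13(u+v-2uv)\mathbf 1\mathbf 1^T$. The oscillators of Section II.B therefore have identical spectra in these two networks when their output is the velocity. The networks can be distinguished when the output is the position.

### A. Pairwise Reconstruction of Directed Links

For measured $i\ne j$, let $\phi_{ij}=\Phi_{ij}/\Phi_{ii}$. By (2), this rational function is determined by $\mathbf S_{ij}/\mathbf S_{ii}$ on $J$, and it does not involve $S_w$.

**Theorem 9.** Let $r\ge2$, and let $m$ be the least integer as in Lemma 4(d).

(a) Every network satisfies

$$
g_{ji}=\frac{[\tau^m]\phi_{ij}}{\eta_m},\qquad g_{ij}=[\tau^r]\phi_{ij}-(-1)^rg_{ji}. \tag{10}
$$

(b) Let $\gamma>0$ satisfy $\gamma\|h\|_\infty<1$. There are $M,\theta>0$, depending only on $h$, $\gamma$ and $J$, such that networks of any sizes with $\|G\|,\|G'\|\le\gamma$ satisfy

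$$
|g_{ij}-g'_{ij}|+|g_{ji}-g'_{ji}|\le M\sup_{\omega\in J}\big|\phi_{ij}(\mathbf j\omega)-\phi'_{ij}(\mathbf j\omega)\big|^\theta .
$$

*Proof.* (a) The power series $K_{ij}/K_{ii}$ has the form (8). Substitute $u=\tau^r$ and $v=\sum\eta_k\tau^k$, where $\eta_r=(-1)^r$. In a monomial $u^kv^l$ with $k+l\ge2$, every exponent of $\tau$ is at least $2r$, and every exponent not divisible by $r$ is at least $m+r$. Only the linear terms can therefore contribute to $\tau^r$ and $\tau^m$, which gives (10).

(b) Choose $u_0$ with $\|h\|_\infty<u_0<1/\gamma$. Let $\mathcal U$ be the component of $\{s\in\mathbb P^1:|h(s)|,|h(-s)|<u_0\}$ that contains the extended imaginary axis. On $\mathcal U$, both $\Phi$ and $\Phi'$ are holomorphic, with norm at most $B=(1-\gamma u_0)^{-2}$.

Let $f(s)=F(h(s),h(-s))$, with $F$ as in (9). Let $\varepsilon=\sup_J|\phi_{ij}-\phi'_{ij}|$. We may assume $\varepsilon\le1$, since the left-hand side is at most $4\gamma$. Then $|f|\le2B^2$ on $\mathcal U$, and $|f|\le B^2\varepsilon$ on $\mathbf jJ$.

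We use the following consequence of the two-constants theorem [17]. If a holomorphic function is bounded by $1$ on a domain and by $\varepsilon\le1$ on a segment in it, then it is bounded by $\varepsilon^\theta$ on any given compact subset. The exponent $\theta>0$ depends only on these three sets. Hence $|f|\le2B^2\varepsilon^\theta$ on a fixed small circle around $\tau=0$.

Cauchy's estimates now bound $[\tau^r]f$ and $[\tau^m]f$ by a constant times $\varepsilon^\theta$. The argument of (a), applied to $F$, expresses $g_{ij}-g'_{ij}$ and $g_{ji}-g'_{ji}$ as fixed linear combinations of these two coefficients. ∎

For second-order nodes, one sufficiently high excited frequency gives an approximation without any extrapolation.

**Theorem 10.** Let $h(s)=1/(s^2+\beta_1s+\beta_0)$ and $\|G\|\le\gamma$. Let $\omega_0\in J$ satisfy $\omega_0>\sqrt{\beta_0}$ and $\gamma|h(\mathbf j\omega_0)|\le1/8$. Then

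$$
\hat g_{ij}=\frac12\left(\frac{\operatorname{Re}\phi_{ij}(\mathbf j\omega_0)}{\operatorname{Re}h(\mathbf j\omega_0)}+\frac{\operatorname{Im}\phi_{ij}(\mathbf j\omega_0)}{\operatorname{Im}h(\mathbf j\omega_0)}\right) \tag{11}
$$

satisfies

$$
|\hat g_{ij}-g_{ij}|\le5\gamma^2\left(\frac1{\beta_1\omega_0}+\frac1{\omega_0^2-\beta_0}\right). \tag{12}
$$

*Proof.* Evaluate all functions at $\mathbf j\omega_0$. Set $x=\gamma|h|$ and $\zeta=g_{ij}h+g_{ji}\bar h$, so that $|\zeta|\le2x$. By (1),

$$
|\Phi_{ij}-\zeta|\le(1-x)^{-2}-1-2x\le4x^2,\qquad (1-x)^2\le\Phi_{ii}^{-1}\le(1+x)^2 .
$$

Hence $|\phi_{ij}-\zeta|\le4x^2(1+x)^2+2x(2x+x^2)\le10x^2$. Replacing $\phi_{ij}$ by $\zeta$ in (11) gives exactly $g_{ij}$. The bound follows from $|\operatorname{Re}h|=(\omega_0^2-\beta_0)|h|^2$ and $|\operatorname{Im}h|=\beta_1\omega_0|h|^2$. ∎

**Algorithm 1** (Boolean reconstruction among measured second-order nodes)

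*Require:* $h$, $\mathbf S(\omega_0)$, and a lower bound $g_{\min}$ on the magnitudes of the nonzero measured weights.

1. For each pair of measured nodes $i\ne j$, set $\phi_{ij}(\mathbf j\omega_0)=\mathbf S_{ij}(\omega_0)/\mathbf S_{ii}(\omega_0)$.
2. Compute $\hat g_{ij}$ from (11).
3. Report a link from $j$ to $i$ if $|\hat g_{ij}|>g_{\min}/2$.

Under the hypotheses of Theorem 10, the algorithm is correct whenever the bound (12) is below $g_{\min}/2$. Given $\mathbf S(\omega_0)$, it takes $O(p^2)$ operations regardless of $N$, and it inverts no matrix.

### B. Reconstruction by Grounding in the Smooth Case

If $\mu=1$, passive spectra do not suffice in general, and $r=1$ by Lemma 4(c). We now show that grounding one endpoint resolves a pair of links, even with hidden nodes. As in [1], grounding node $j$ deletes the $j$-th row and column of $G$. We mark the grounded quantities with a tilde and keep the original node labels.

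**Theorem 11.** Let $r=1$, let $i\neq j$ be measured, and let $g_{ji}\ge0$. Suppose that the network grounded at $j$ is stable and has the same noise density. Let $\psi=\Phi_{ii}/\widetilde\Phi_{ii}$, which is determined by $\mathbf S_{ii}/\widetilde{\mathbf S}_{ii}$ on $J$, and set

$$
\sigma_1=\lim_{s\to\infty}\frac{\phi_{ij}(s)}{h(s)},\qquad \sigma_2=\lim_{s\to\infty}\frac{\psi(s)-1}{h(s)^2}.
$$

Then $g_{ji}=(\sigma_1^2+\sigma_2)^{1/2}$ and $g_{ij}=g_{ji}+\sigma_1$.

*Proof.* Grounding removes the term $g_{ij}g_{ji}$ from $[G^2]_{ii}$ and the term $g_{ij}^2$ from $[GG^T]_{ii}$. Thus

$$
K_{ii}-\widetilde K_{ii}=g_{ij}g_{ji}(u^2+v^2)+g_{ij}^2uv+(\text{terms of degree}\ge3).
$$

Since $h(-s)/h(s)\to-1$, we obtain $\sigma_2=2g_{ij}g_{ji}-g_{ij}^2$. Likewise, (8) gives $\sigma_1=g_{ij}-g_{ji}$. Hence $\sigma_1^2+\sigma_2=g_{ji}^2$. ∎

### C. Reconstruction with a Bounded Number of Hidden Nodes

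In the smooth case, grounding can still be avoided if few nodes are hidden.

**Theorem 12.** Let $\mu=1$, and consider all networks with at most $\ell$ hidden nodes.

(a) If $S_w$ is known, the spectra always determine the links among the measured nodes if and only if $\ell<d$.

(b) If $S_w$ is unknown, they do so when $2\ell+2<d$, and they do not when $\ell\ge d$.

*Proof.* The rank of $\mathcal O_k$ starts at $p$, never exceeds $p+\ell$, and increases strictly until it stabilizes. The observability index is therefore at most $\ell+1$. If $\ell<d$ and the noise is the same, Lemma 7 gives $K=K'$, and (8) identifies the links.

Now let $G$ consist of a directed path of $d$ hidden nodes whose last node drives nodes $1$ and $2$, with unit weights. Let $\xi$ be the indicator vector of the first node of the path. Then $\mathcal O_d\xi=0$ and $CG^d\xi=e_1+e_2$. For small $\varepsilon\neq0$, Lemma 6 with $Z=\varepsilon\xi\xi^T$ gives $g'_{12}=\kappa\varepsilon\ne0=g_{12}$. This proves both negative claims.

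Finally, let $2\ell+2<d$. The matrix $K^{-1}$ is the Schur complement of the hidden block $\Pi_H$ in $\Pi=(I-vG^T)(I-uG)$. The entries of $M=(\det\Pi_H)K^{-1}$ are thus minors of $\Pi$ of order at most $\ell+1$, and have degree at most $\ell+1$ in $u$. For indistinguishable networks, (3) shows that $M$ and $M'$ are proportional on the curve. Hence $M_{ij}M'_{ii}-M'_{ij}M_{ii}$ is a multiple of $R$ of degree less than $d$ in $u$, so it is zero. Its coefficient of $u$ is $g'_{ij}-g_{ij}$. ∎

### D. Reconstruction of the Hidden Part

We return to arbitrary $\mu$ and ask when hidden rotations are the only ambiguity. In that case the spectra determine, for example, all the eigenvalues and singular values of $G$.

**Theorem 13.** For an observable network $G$ of size $N$, the following are equivalent.

(i) Every network of size at most $N$ that is indistinguishable from $G$ under the same noise is a hidden rotation of $G$.

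(ii) $\operatorname{rank}\mathcal O_d=N$.

*Proof.* If (ii) fails, choose $\xi\ne0$ with $\mathcal O_d\xi=0$. Apply Lemma 6 with $Z=\varepsilon\xi\xi^T$ for a small $\varepsilon\neq0$. Since $\mathcal L_G(Z)\ne0$ and $G$ is observable, $K_Z\ne0$. Thus $K'\ne K$, and $G'$ is not a hidden rotation of $G$.

Assume (ii), and let $G'$ have size $N'\le N$ and satisfy $\Phi'=\Phi$. By (7),

$$
\mathcal O_\infty X\mathcal O_d^T=\mathcal O'_\infty X'\mathcal O_d'^{\,T}.
$$

Consider the subspace $\mathcal V=\{\xi:\mathcal O_\infty\xi\in\operatorname{range}\mathcal O'_\infty\}$. It is $G$-invariant, because the range of $\mathcal O'_\infty$ is invariant under deletion of the first block. It contains the range of $X$, because $\mathcal O_d^T$ is surjective. It therefore contains the range of $\mathcal L_G(X)=I$.

Hence $\mathcal O_\infty=\mathcal O'_\infty T$ for some $N'\times N$ matrix $T$. By observability, $T$ is injective. So $N'=N$, the matrix $T$ is invertible, and $\mathcal O'_d$ has rank $N$. Comparing block rows gives $CT=C$ and $G'=TGT^{-1}$.

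Lemma 7 now gives $K=K'$, that is, $\mathcal O'_\infty TT^T\mathcal O_\infty'^{\,T}=\mathcal O'_\infty\mathcal O_\infty'^{\,T}$. Thus $TT^T=I$. Together with $CT=C$, this forces $T=I_p\oplus U$ with $U$ orthogonal. ∎

In [1], the noise density is obtained from measurements at all nodes and a known eigenpair of $G$. For generic networks of known size, three sensors suffice and no eigenpair is needed.

**Theorem 14.** Let $N\ge p\ge3$. Almost every network $G$ of size $N$ has the following properties.

(a) Every network of size at most $N$ that is indistinguishable from $G$ is indistinguishable from it under the same noise.

(b) All these networks are hidden rotations of $G$ if and only if $N\le pd$.

*Proof.* Part (b) follows from (a), Theorem 13 and (4). To prove (a), set

$$
Q(s)=\beta(s)I-\alpha(s)G,\qquad P(s)=Q(-s)^TQ(s),\qquad \Psi=CP^{-1}C^T=\frac{\Phi(s)}{\beta(s)\beta(-s)}.
$$

Let $D=\det P$, a polynomial of degree $2Nn$. Let $D_H$ be the determinant of the hidden block of $P$, with $D_H=1$ if $N=p$. By Jacobi's identity for complementary minors, each minor of $\Psi$ is a polynomial divided by $D$, and $\det\Psi=D_H/D$.

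We first show that, for almost every $G$, the polynomials $D$ and $D_H$ have simple roots and are coprime. Their leading coefficients do not depend on $G$. Their discriminants and their resultant are polynomials in $G$, so one example for each property suffices.

Any given point is a root of $q_\lambda$ for at most one $\lambda$. Also, $q_\lambda$ has simple roots for all but finitely many $\lambda$, and it is Hurwitz for small $\lambda$. We can thus choose small real $\lambda_1,\dots,\lambda_N$ such that the polynomials $f_k=q_{\lambda_k}(s)q_{\lambda_k}(-s)$ have simple roots and are coprime to each other and to $\alpha(s)\alpha(-s)$. For $G=\operatorname{diag}(\lambda_k)$, both $D$ and $D_H$ have simple roots.

For coprimality, add to this $G$ a unit link from every hidden node to node $1$. We still have $D=\prod_kf_k$, while

$$
D_H=\prod_{k>p}f_k+\alpha(s)\alpha(-s)\sum_{k>p}\ \prod_{l>p,\ l\ne k}f_l .
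$$

This polynomial is coprime to $f_k$ for $k>p$. It does not depend on $\lambda_1,\dots,\lambda_p$, so these can be chosen to make it coprime to $f_1,\dots,f_p$ as well.

Now fix $G$ with these properties. Let $G'$ be indistinguishable from $G$, with size $N'\le N$. By (3), $\Psi'=\rho\Psi$. For $s\in\mathbb C$, let $\delta(s)$ be the largest order of a pole at $s$ among the minors of $\Psi$, or zero if there is none. Define $\delta'(s)$ in the same way from $\Psi'$. Then $\delta=1$ at the $2Nn$ roots of $D$ and $\delta=0$ elsewhere, while $\sum_s\delta'(s)\le\deg D'=2N'n$. We compare the two functions point by point.

- Where $\rho$ is finite and nonzero, $\delta'=\delta$.
- At a zero of $\rho$, $\delta'\ge\delta-1$. There are at most $\deg\rho$ such points.
- At a pole of $\rho$ of order $e$ that is not a root of $D_H$, the determinant gives $\delta'\ge\delta+pe$.
- At a pole of $\rho$ of order $e$ that is a root of $D_H$, the matrix $\Psi$ is regular and its determinant has a simple zero. Some minor of order $p-1$ is then nonzero, so $\delta'\ge\delta+(p-1)e$.

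Since $\rho(\infty)=1$, the orders of the finite poles of $\rho$ add up to $\deg\rho$. Summing over $s$ gives

$$
2Nn\ \ge\ 2N'n\ \ge\ 2Nn+(p-2)\deg\rho .
$$

As $p\ge3$, the function $\rho$ is constant, and hence $\rho=1$. ∎

**Remark 15.** If $\alpha(s)$ and $\alpha(-s)$ are coprime, the threshold in Theorem 14 is $N\le pn$. Thus, for a fixed number of sensors, the size of the generic networks that can be recovered up to hidden rotations grows linearly with the order of the nodes.

## V. Conclusions

For stable networks of identical, known nodes driven by uncorrelated noises of a common spectrum, the effect of hidden nodes is governed by the Nyquist curve of a single node. If the curve is singular at the origin, each link is determined by the spectra of its endpoints, however many nodes are hidden. If it is smooth there, $d$ hidden nodes can imitate a reciprocal link. One grounding removes this ambiguity for a pair of nonnegative links, provided that the grounded network is stable and its noise is unchanged. The degree $d$ also gives the exact observability threshold for recovering a network of known size up to hidden rotations.

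Three questions remain open. For unknown noise, Theorem 12 locates the worst-case number of tolerable hidden nodes only within a factor of about two. Theorem 14 does not cover two sensors. Finally, our results concern exact or deterministically perturbed spectra, and we have not determined the best exponent in Theorem 9 or the length of data required.
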